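# Convergence and Divergence of Adversarial Training beyond the Singular Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training of a filter in the singular basis of a compact operator is known to yield a regularization method. We determine how far this extends to diagonal frame decompositions with an orthonormal basis in the solution space, such as the wavelet–vaguelette decomposition. We consider exact minimizers of the loss with norm-bounded perturbations, with a budget $\delta$ equal to the noise level. They converge on all solutions, for all nondegenerate training distributions, if and only if the basis mixes singular vectors only within finite blocks on which the operator has uniformly bounded condition number. In every other basis they diverge for a Baire-generic training distribution. If some basis vector is not a finite combination of singular vectors, the error on exact data generically exceeds any prescribed rate $o(1/\delta)$ along a sequence of budgets, which is the worst possible behavior. For every compact operator of infinite rank we also construct an arbitrarily small perturbation of the singular system, and a training distribution, for which no parameter choice rule restores convergence. In contrast, supervised training with white noise and nondegenerate data converges in all of these bases.

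## 1 Introduction

A learned reconstruction method is applied to solutions other than those it was trained on. Convergence in the classical sense, that is, on every solution as the noise vanishes (cf. [1]), is therefore a basic requirement. It can be studied rigorously for architectures that only learn a filter for the singular value expansion (cf. [2, 3]).

Burger, Kabri, Kutyniok, Lee and Weigand [4] develop this model in two directions. They replace the singular system by a diagonal frame decomposition, and they show that adversarial training of spectral filters is a convergent regularization. For norm-bounded adversaries they prove convergence in the mean over the training distribution. For a coordinatewise adversary they prove it for arbitrary test distributions with finite second moment. It is natural to expect that the two directions can be combined, at least if the frame in the solution space is an orthonormal basis. In that case the frame filter of [4] exactly minimizes the mean squared error.

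In this paper we show that this expectation fails for norm-bounded adversaries. Convergence on the training distribution survives. However, the exact minimizers converge on all solutions, for all nondegenerate training distributions, only in bases that are essentially spectral (Corollary 7). For periodic deconvolution with smooth compactly supported wavelets, the error generically blows up as fast as the trivial bound permits (Corollary 8). In suitable bases arbitrarily close to the singular one, it can blow up for all small budgets at once (Theorem 9).

The cause is that a worst-case perturbation depends on the image. It acts mainly on fine scales, but it leaks into a coarse coefficient if the frame in the data space is not orthogonal. When this leak nearly cancels the corresponding coefficient of the training images, training learns to amplify what is left. The amplification is not penalized, since the norm of the reconstruction operator is determined by the fine scales.

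The wavelet–vaguelette decomposition is due to Donoho [5]. The convergence theory of linear frame filters (cf. [6, 7]) assumes a uniform bound on the filter, and learned nonlinear filters are analyzed in [8] under structural hypotheses on the result of training. We ask whether training itself produces such a bound. Optimal linear estimators under adversarial perturbations are studied in finite dimensions in [9, 10]. Our Lagrange multiplier arguments are standard in optimal recovery [11] and for trust region problems [12]. A classical relative of our examples is Seidman's divergence result for least-squares projection [13]. To our knowledge, neither the characterization nor the divergence of adversarial training has been shown before.

Our negative results concern exact minimizers and Baire-generic or constructed distributions. They make no claim about Gaussian or natural image models, and non-orthonormal frames in the solution space are not treated. After fixing the setting in Section 2, we prove the characterization in Section 3 and discuss parameter choice rules in Section 4. Section 5 shows how convergence can be restored, and at what cost.

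## 2 Learning-based regularization in orthonormal bases

### 2.1 Diagonal frame decompositions

Let $A:X\to Y$ be a compact linear operator between real, separable, infinite-dimensional Hilbert spaces. We take $A$ injective with dense range, which can be arranged by restricting to $\mathcal N(A)^\perp$ and $\overline{\mathcal R(A)}$. Its singular system is $(u_n,v_n,\sigma_n)$, with $\sigma_n$ nonincreasing. The following assumption holds throughout.

**Assumption 1.** The system $(\varphi_n)$ is an orthonormal basis of $X$, the system $(\psi_n)$ is a frame for $Y$ with bounds $0<\alpha\le\beta$, and $A^*\psi_n=\kappa_n\varphi_n$ with $\kappa_n>0$.

Applying $A^*$ shows that the synthesis operator of $\psi$ is injective. Hence $\psi$ is a Riesz basis with bounds $\alpha,\beta$. We write $x_n=\langle x,\varphi_n\rangle$ and $z_n=\psi_n/\kappa_n$. Then

$$
\langle Ax,z_n\rangle=x_n,\qquad \frac{\sqrt\alpha}{\kappa_n}\le\|z_n\|\le\frac{\sqrt\beta}{\kappa_n},\qquad \kappa_n=\langle A\varphi_n,\psi_n\rangle\to0. \tag{1}
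$$

A *filter* is a real sequence $a$ for which $(a_n/\kappa_n)$ is bounded. It defines the bounded operator

$$
R[a]y=\sum_n a_n\langle y,z_n\rangle\varphi_n ,
$$

which satisfies $R[a]Ax=\sum_n a_nx_n\varphi_n$ and $\|R[a]\|\ge|a_n|\|z_n\|$. This is the architecture of [4, Section 5], with $a_n=\kappa_ng_n$.

### 2.2 Adversarial training and convergence

Let $\mathcal P_2$ be the set of Borel probability measures on $X$ with finite second moment. With the Wasserstein distance $W_2$ it is a complete metric space (cf. [14, Theorem 6.18]). A subset is *residual* if it contains a dense $G_\delta$ set. For $P\in\mathcal P_2$ we put $\Pi_n=\mathbb E_P\,x_n^2$, and we call $P$ *nondegenerate* if all $\Pi_n$ are positive.

Adversarial training with budget $\delta>0$ minimizes

$$
L_{P,\delta}(a)=\mathbb E_P\,\ell_\delta(a,x),\qquad \ell_\delta(a,x)=\sup_{\|\varepsilon\|\le\delta}\|R[a](Ax+\varepsilon)-x\|^2
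$$

over all filters. Testing with $\pm\varepsilon$ and using the triangle inequality gives

$$
E_\delta(a)\le L_{P,\delta}(a)\le2E_\delta(a),\qquad E_\delta(a):=\sum_n(1-a_n)^2\Pi_n+\delta^2\|R[a]\|^2. \tag{2}
$$

**Definition 1 (Convergence).** A family of filters $(a^\delta)_{\delta>0}$ is *convergent* if $\ell_\delta(a^\delta,x)\to0$ as $\delta\to0$ for every $x\in X$.

This is classical convergence with the parameter choice of [4, Section 6], where the budget equals the noise level.

**Lemma 1.** *Let $P\in\mathcal P_2$ and $m^2=\mathbb E_P\|x\|^2$.*

*(i) The loss $L_{P,\delta}$ has minimizers, and its minimum tends to zero as $\delta\to0$. Every minimizer satisfies*

$$
|a_n|\le \frac{m\,\kappa_n}{\delta\sqrt\alpha}. \tag{3}
$$

*(ii) If $P$ is nondegenerate and $E_\delta(a^\delta)\to0$, then $a_n^\delta\to1$ for each $n$. If in addition $\limsup_{\delta\to0}\|a^\delta\|_\infty<\infty$, the family is convergent.*

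*Proof.* By (1) and (2), every filter with $L_{P,\delta}(a)\le L_{P,\delta}(0)=m^2$ satisfies (3). A minimizing sequence thus has a coordinatewise convergent subsequence, and its limit is a minimizer by Fatou's lemma. For the indicator $a$ of $\{1,\dots,N\}$ we have $\limsup_{\delta\to0}L_{P,\delta}(a)\le2\sum_{n>N}\Pi_n$, so the minimum tends to zero.

In (ii), the hypothesis gives $a^\delta_n\to1$ and $\delta\|R[a^\delta]\|\to0$. The claim follows by dominated convergence from

$$
\ell_\delta(a^\delta,x)\le2\sum_n(1-a^\delta_n)^2x_n^2+2\delta^2\|R[a^\delta]\|^2. \qquad\square
$$

In particular, minimizers $a^\delta$ always satisfy $\delta\|R[a^\delta]\|\to0$, and hence

$$
\|R[a^\delta]Ax-x\|=o(1/\delta)\qquad\text{for every }x\in X. \tag{4}
$$

We will see that in general nothing better than (4) is true.

## 3 Regularization properties of adversarial training

### 3.1 Band-aligned bases

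For a finite set $B\subset\mathbb N$, let $X_B$ and $Y_B$ be the spans of $(\varphi_n)_{n\in B}$ and $(\psi_n)_{n\in B}$.

**Definition 2 (Band-aligned basis).** The basis $\varphi$ is *band-aligned* if $\mathbb N$ can be partitioned into finite sets $B$ such that each $X_B$ is spanned by singular vectors of $A$, and the ratios $\max_B\kappa/\min_B\kappa$ are uniformly bounded.

By the frame inequality, this ratio agrees with the condition number of $A|_{X_B}$ up to a factor $\sqrt{\beta/\alpha}$. Let $\mathcal G$ be the graph on $\mathbb N$ in which $i\ne j$ are adjacent if $\langle\psi_i,\psi_j\rangle\neq0$.

**Lemma 2.** *A finite set $B$ is a union of connected components of $\mathcal G$ if and only if $X_B$ is spanned by singular vectors. Consequently, $\varphi$ is band-aligned if and only if $\sup\kappa/\inf\kappa$ is uniformly bounded over the components. If some $\varphi_n$ is not a finite combination of singular vectors, then $\mathcal G$ has an infinite component.*

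*Proof.* The space $X_B$ is spanned by singular vectors exactly if it is invariant under $A^*A$. Let $B$ be a union of components and $x\in X_B$. Then $Ax\perp\psi_i$ for all $i\notin B$, and these $\psi_i$ span a dense subspace of $Y_B^\perp$. Hence $Ax\in Y_B$ and $A^*Ax\in X_B$.

Conversely, let $X_B$ be invariant and $j\in B$. There is $x\in X_B$ with $A^*Ax=\varphi_j$, and $z_j=Ax$ since $A^*$ is injective. Thus $\langle z_j,z_i\rangle=x_i=0$ for $i\notin B$.

The remaining claims follow, because $\inf\kappa=0$ on an infinite component. $\square$

**Theorem 3.** *If $\varphi$ is band-aligned and $P\in\mathcal P_2$ is nondegenerate, then every family of minimizers of $L_{P,\delta}$ is convergent.*

*Proof.* Let $a$ be a minimizer and $B$ a component. Every $R[b]$ maps $Y_B$ to $X_B$ and $Y_B^\perp$ to $X_B^\perp$. Write $R_B[b]$ for its restriction to $Y_B$. Let $a'$ equal $1$ on $B$ and $a$ elsewhere, and suppose that $\|R_B[a]\|>\|R_B[a']\|$.

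Given a perturbation $\varepsilon$, replace its component $\varepsilon_B\in Y_B$ by a vector of the same norm in a top singular direction of $R_B[a]$. With the appropriate sign, the squared error of $a$ in $X_B$ is then at least

$$
\sum_{n\in B}(1-a_n)^2x_n^2+\|R_B[a']\varepsilon_B\|^2,
$$

and the error in $X_B^\perp$ is unchanged. Therefore $L_{P,\delta}(a)\ge L_{P,\delta}(a')+\sum_{n\in B}(1-a_n)^2\Pi_n$. The sum is positive since $a\ne a'$, which contradicts minimality.

Thus, for $n\in B$,

$$
|a_n|\frac{\sqrt\alpha}{\kappa_n}\le\|R_B[a]\|\le\|R_B[a']\|\le\frac{\sqrt\beta}{\min_B\kappa}.
$$

The minimizers are therefore uniformly bounded, and Lemma 1 applies. $\square$

### 3.2 Generic divergence

The adversarial loss has no closed-form minimizer in general. We therefore prescribe a filter with one large entry and construct data for which it is optimal. We write $z\otimes z$ for the operator $y\mapsto\langle y,z\rangle z$.

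**Definition 3 (Configuration).** Let $F\subset W$ be finite sets and $k\notin W$. Let $a_i=1$ on $F$ and $0\le a_i\le\frac12$ on $W\setminus F$. Put

$$
S=\sum_{i\in W}a_i\,z_i\otimes z_i,\qquad S_F=\sum_{i\in F}z_i\otimes z_i,\qquad\lambda=\|S\|.
$$

These data form a *configuration* if $\|S_F\|\le\lambda/4$ and there is a unit vector $v$ with $Sv=\lambda v$ and $\langle v,z_k\rangle\ne0$.

**Lemma 4.** *Take a configuration, a budget $\delta>0$ and a number $M>1$ with $M^2\|z_k\|^2\le\lambda/4$. Extend $a$ by $a_k=M$ and by zero elsewhere. Set*

$$
\eta_i=\delta\langle v,z_i\rangle,\qquad h=-\sum_{i\in W}\eta_i\varphi_i-\frac{M}{M-1}\,\eta_k\varphi_k .
$$

*Let $P$ be the law of $x=x^0+sh$, where $x^0$ is any square-integrable random element of $X_F$ and $s$ is an independent uniform sign. Then $L_{P,\delta}(a)=\sum_{i\in W}\eta_i^2$, and every filter $b$ satisfies*

$$
L_{P,\delta}(b)\ge L_{P,\delta}(a)+\frac{\eta_k^2}{(M-1)^2}\,(b_k-M)^2. \tag{5}
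$$

*Proof.* Consider the perturbation $\varepsilon=s\delta v$. The observed coefficients $y_i=\langle Ax+\varepsilon,z_i\rangle=x_i+s\eta_i$ are

$$
y_i=x_i^0\quad(i\in F),\qquad y_i=0\quad(i\in W\setminus F),\qquad y_k=-\frac{s\eta_k}{M-1}=\frac{x_k}{M}.
$$

The error of $R=R[a]$ is therefore $e=s\sum_{i\in W}\eta_i\varphi_i$, and

$$
R^*e=\sum_{i\in W}a_ie_iz_i=s\delta\,Sv=\lambda\varepsilon .
$$

Since $a_i^2\le a_i/2$ on $W\setminus F$, we also have

$$
R^*R\le S_F+\tfrac12S+M^2z_k\otimes z_k\le\lambda\,\mathrm{Id}.
$$

For $\|\varepsilon'\|\le\delta$ and $d=\varepsilon'-\varepsilon$ it follows that

$$
\|e+Rd\|^2\le\|e\|^2+2\lambda\langle\varepsilon,d\rangle+\lambda\|d\|^2=\|e\|^2+\lambda(\|\varepsilon'\|^2-\delta^2)\le\|e\|^2 .
$$

So $\varepsilon$ is a worst-case perturbation for $a$, and $L_{P,\delta}(a)=\sum_{i\in W}\eta_i^2$.

For an arbitrary filter $b$, the same perturbation gives $L_{P,\delta}(b)\ge\sum_i\mathbb E(b_iy_i-x_i)^2$. For $i\in F$ the summand is $\mathbb E((b_i-1)x_i^0+s\eta_i)^2\ge\eta_i^2$. For $i\in W\setminus F$ it equals $\eta_i^2$, and for $i=k$ it equals $(b_k-M)^2\eta_k^2/(M-1)^2$. $\square$

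The lemma needs only $\langle v,z_k\rangle\ne0$, with no lower bound on its size. For this reason rapid off-diagonal decay of the Gram matrix of $\psi$ does not prevent divergence. It remains to find configurations.

**Lemma 5.** *Suppose that $\varphi$ is not band-aligned, and let $F$ be finite. Then there are configurations with this $F$, and indices $n\in W\setminus F$, such that*

$$
\kappa_n=\min_W\kappa,\qquad\lambda\ge\|z_n\|^2/4,
$$

*and both $\kappa_n$ and $\kappa_n/\kappa_k$ are arbitrarily small. If $\mathcal G$ has an infinite component, this can be achieved with a fixed index $k$.*

*Proof.* See Appendix A. $\square$

**Theorem 6.** *(i) Suppose that $\varphi$ is not band-aligned. Then there is a residual set of distributions $P\in\mathcal P_2$, all of full support, with the following property. For a residual set of $x\in X$, every family of minimizers of $L_{P,\delta}$ satisfies*

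$$
\limsup_{\delta\to0}\|R[a^\delta]Ax-x\|=\infty .
$$

*(ii) Suppose that $\mathcal G$ has an infinite component. Let $x^\dagger\in X$ have no vanishing coefficient, and let $\omega$ be a positive function with $\omega(\delta)\to0$ as $\delta\to0$. Then for a residual set of $P\in\mathcal P_2$, every family of minimizers satisfies*

$$
\limsup_{\delta\to0}\ \frac{\delta}{\omega(\delta)}\,\|R[a^\delta]Ax^\dagger-x^\dagger\|=\infty .
$$

*Proof.* **Step 1: density.** Let $\mathcal U\subset\mathcal P_2$ be nonempty and open, and let $j\in\mathbb N$. The coordinate projections of a distribution converge to it in $W_2$. Hence there are a finite set $F$, a random $x^0\in X_F$ and $\rho>0$ such that $\mathcal U$ contains the closed ball of radius $\rho$ around the law of $x^0$. Take a configuration from Lemma 5 and put

$$
M=\frac{\|z_n\|}{4\|z_k\|},\qquad\delta=\frac{\rho\,\kappa_n}{2\sqrt\beta}.
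$$

Then $M^2\|z_k\|^2\le\lambda/4$, and (1) gives

$$
M\ge\sqrt{\frac\alpha\beta}\,\frac{\kappa_k}{4\kappa_n},\qquad M\delta\ge\frac{\sqrt\alpha\,\rho\,\kappa_k}{8\beta}. \tag{6}
$$

We may thus arrange that $\delta<1/j$, $\kappa_n\le\kappa_k$ and $M\ge j+3$. The vector $h$ of Lemma 4 satisfies

$$
\|h\|^2\le\frac{4\delta^2}{\kappa_n^2}\sum_i\langle v,\psi_i\rangle^2\le\rho^2,
$$

so the distribution $P$ of that lemma lies in $\mathcal U$.

**Step 2: stability.** Let $W_2(P,Q)\le1$ and let $b$ minimize $L_{Q,\delta}$. By (3), both $b$ and the minimizer $a$ from Lemma 4 are bounded in $\ell^\infty$ by a constant $C$ independent of $Q$. The functions $\ell_\delta(a,\cdot)^{1/2}$ and $\ell_\delta(b,\cdot)^{1/2}$ are then $(C+1)$-Lipschitz. Together with $L_{Q,\delta}(b)\le L_{Q,\delta}(a)$ this yields

$$
L_{P,\delta}(b)^{1/2}\le L_{P,\delta}(a)^{1/2}+2(C+1)\,W_2(P,Q).
$$

By (5), there is a neighborhood of $P$ on which every minimizer satisfies $b_k>M-1$.

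**Step 3: conclusion.** Let $\mathcal O_j$ be the set of those $Q$ for which there are $\delta<1/j$ and $k$ such that all minimizers of $L_{Q,\delta}$ satisfy $b_k-1>j$. We have shown that $\mathcal O_j$ has dense interior, so $\bigcap_j\mathcal O_j$ is residual. Each of its elements comes with sequences $\delta_j\to0$ and $k_j$ such that

$$
\|R[a^{\delta_j}]Ax-x\|\ge j\,|x_{k_j}|\qquad\text{for all }x\in X.
$$

By the uniform boundedness principle, the right-hand side is unbounded for a residual set of $x$. Full support is a residual property too, since $\{Q:Q(U)>0\}$ is open and dense for each $U$ in a countable base of $X$. This proves (i).

In (ii), the index $k$ in Step 1 stays fixed while $\delta\to0$. By (6) and $M\ge4$, the minimizers in Step 2 satisfy

$$
\delta\,\|R[b]Ax^\dagger-x^\dagger\|\ge\delta(M-2)|x_k^\dagger|\ge\frac{\sqrt\alpha\,\rho\,\kappa_k\,|x_k^\dagger|}{16\beta}.
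$$

The right-hand side is positive and independent of $\delta$, so it exceeds $j\omega(\delta)$ once $\kappa_n$ is small enough. The same category argument gives (ii). $\square$

Since distributions of full support are nondegenerate, Theorems 3 and 6 combine as follows.

**Corollary 7.** *Under Assumption 1, the minimizers of the adversarial loss are convergent for every nondegenerate $P\in\mathcal P_2$ if and only if $\varphi$ is band-aligned.*

**Remark 1.** Smoothness does not help. The coefficients of $x^\dagger$ in (ii) may decay arbitrarily fast. Moreover, $h$ has finitely many nonzero coefficients and is proportional to $\delta$, which is free in Lemma 4. The proof of (i) therefore also applies to training distributions on any space with norm $(\sum_n w_n^2x_n^2)^{1/2}$, $w_n\ge1$, with the corresponding Wasserstein distance.

### 3.3 Wavelet–vaguelette decompositions

Let $A$ be a real convolution operator on $L^2(\mathbb T)$ whose Fourier multipliers have modulus comparable to $(1+|l|)^{-p}$, where $p>0$. Let $\varphi$ be a periodized orthonormal basis of compactly supported wavelets of class $C^r$, with an integer $r>p$. Put $\kappa_n=2^{-p\,j(n)}$, where $j(n)$ is the scale of $\varphi_n$. The wavelet characterization of Sobolev spaces (cf. [15]) states that

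$$
\sum_n\kappa_n^2x_n^2\asymp\|x\|_{H^{-p}}^2\asymp\|Ax\|^2 .
$$

Hence $\langle Ax,\psi_n\rangle=\kappa_nx_n$ defines a frame $\psi$, and Assumption 1 holds.

**Corollary 8.** *For these operators and wavelets, both conclusions of Theorem 6 hold. In particular, the bound (4) cannot be improved.*

*Proof.* The singular vectors are trigonometric polynomials. A wavelet at a fine scale vanishes on an interval, so it is not a finite combination of them. Lemma 2 gives an infinite component. $\square$

## 4 Failure of all parameter choice rules

Theorem 6 gives divergence on exact data along a sequence of budgets. This excludes every continuous a priori rule whose budget tends to zero, but it does not exclude rules that skip the bad budgets. In the next example there is nothing to skip to.

**Theorem 9.** *Let $A$ be as in Section 2.1 and $0<t\le\frac12$. There is a decomposition satisfying Assumption 1 with*

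$$
\kappa_n=\sigma_n,\qquad\varphi_n=Uu_n,\qquad\psi_n=Vv_n,\qquad\|U-\mathrm{Id}\|\le2t,\qquad\|V-\mathrm{Id}\|\le2t,
$$

*together with a nondegenerate $P\in\mathcal P_2$ and an $x^\dagger\in X$, such that every family of minimizers of $L_{P,\delta}$ satisfies*

$$
\lim_{\delta\to0}\|R[a^\delta]Ax^\dagger-x^\dagger\|=\infty,\qquad\inf_{\delta>0}\|R[a^\delta]Ax^\dagger-x^\dagger\|>0 .
$$

*Proof.* See Appendix B. $\square$

Thus no choice of the budget, even one that knows $x^\dagger$, recovers $x^\dagger$ from exact data.

## 5 Convergent alternatives

We finally show that the divergence is specific to exact minimization against the norm-bounded adversary. Parts (i) and (ii) below adapt the spectral arguments of [2, 4].

**Theorem 10.** *Let Assumption 1 hold and let $P\in\mathcal P_2$ be nondegenerate. The following families are convergent.*

*(i) The minimizers of the mean squared error under white noise of level $\delta$.*

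*(ii) The minimizers of the adversarial loss with the ball replaced by $\{\varepsilon\in Y:|\langle\varepsilon,\psi_n\rangle|\le\delta\text{ for all }n\}$.*

*(iii) For fixed $M\ge1$, the filters $a^{\delta,M}$ obtained from minimizers $a^\delta$ of $L_{P,\delta}$ by resetting to $1$ all entries of modulus larger than $M$.*

*Moreover, for every $P\in\mathcal P_2$,*

$$
L_{P,\delta}(a^{\delta,M})\le(1+M^{-2})\min L_{P,\delta}. \tag{7}
$$

*Proof.* The objectives in (i) and (ii) are

$$
\sum_n\Big((1-a_n)^2\Pi_n+\delta^2a_n^2\|z_n\|^2\Big),\qquad\sum_n\mathbb E_P\Big(|1-a_n||x_n|+\frac{\delta|a_n|}{\kappa_n}\Big)^2 .
$$

For the second formula we used that $\psi$ is a Riesz basis, so that the adversary can prescribe any finite set of coefficients. Both objectives are minimized termwise, with $a_n\in[0,1]$. Their minima are at most a constant times $\sum_n\min(\Pi_n,\delta^2/\kappa_n^2)$, which tends to zero. Both dominate a fixed multiple of $E_\delta(a)$, so Lemma 1 applies.

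For (iii), let $K$ be the set of reset entries. The squared error on $K$ becomes

$$
\sum_{n\in K}\langle\varepsilon,z_n\rangle^2\le M^{-2}\delta^2\|R[a^\delta]\|^2\le M^{-2}L_{P,\delta}(a^\delta),
$$

and the other coordinates are unchanged. This proves (7), and convergence follows from (2) and Lemma 1. $\square$

**Remark 2.** The order $M^{-2}$ in (7) is optimal. In the decomposition of Appendix B, apply Lemma 4 with $F=\emptyset$, $W=\{n\}$ and $a_n=\frac12$, where $(k,n)=(k_j,n_j)$. Take $M=\|z_n\|/(4\|z_k\|)$, which tends to infinity with $j$. The cosine of the angle between $\psi_k$ and $\psi_n$ is at least $t/2$. By (5), every filter bounded by $M/2$ has relative excess loss at least $\eta_k^2/(4\eta_n^2)\ge t^2/(256M^2)$.

## Appendix A

*Proof of Lemma 5.* Call two distinct indices $k,n\notin F$ *linked* if one of the following holds:

- (a) There is a path from $k$ to $n$ in $\mathcal G$ that avoids $F$ and on which $\kappa\ge\kappa_n$.
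- (b) $\langle S_Fz_n,z_k\rangle\ne0$.

We first find linked pairs with $\kappa_n$ and $\kappa_n/\kappa_k$ arbitrarily small. There are three cases.

**Case 1: all components are finite.** By Lemma 2, their ratios $\max\kappa/\min\kappa$ are unbounded, and only finitely many components meet $F$. On a component that misses $F$ and has a large ratio, let $k$ maximize and $n$ minimize $\kappa$. Then (a) holds. Since $\kappa$ is bounded, $\kappa_n$ is small as well.

**Case 2: there is an infinite component, and only finitely many vertices have a neighbor in $F$.** Deleting $F$ splits this component into finitely many pieces, so one piece is infinite. Fix $k$ in that piece. Given $0<\tau<\kappa_k$, follow a path within the piece from $k$ to a vertex with $\kappa<\tau$, and let $n$ be the first such vertex on the path. Then (a) holds.

**Case 3: infinitely many vertices have a neighbor in $F$.** For $i\notin F$ put $\gamma_i=(\langle z_i,z_f\rangle)_{f\in F}\in\mathbb R^F$, so that $\langle S_Fz_n,z_k\rangle=\gamma_n\cdot\gamma_k$. Choose finitely many of the $\gamma_i$ that span the same space as all of them. Each nonzero $\gamma_n$ has a nonzero inner product with one of the chosen vectors, and infinitely many $\gamma_n$ are nonzero. Hence (b) holds for one fixed $k$ and infinitely many $n$.

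If $\mathcal G$ has an infinite component, we are in Case 2 or Case 3, where $k$ is fixed.

Now take a linked pair with $\kappa_n\le\kappa_f$ for all $f\in F$ and $\|z_n\|^2\ge16\|S_F\|$. If (a) holds, choose a shortest such path $k=i_0,\dots,i_q=n$ and let $Z$ be its set of interior vertices. This path has no chords. Otherwise let $Z=\emptyset$. Put $W=F\cup Z\cup\{n\}$, so that $\kappa_n=\min_W\kappa$.

For real parameters $\lambda$ and $a_Z=(a_i)_{i\in Z}$, define

$$
T=S_F+\sum_{i\in Z}a_i\,z_i\otimes z_i,\qquad \Phi(\lambda,a_Z)=\langle(\lambda-T)^{-1}z_n,z_k\rangle=\sum_{l\ge0}\lambda^{-l-1}\langle T^lz_n,z_k\rangle .
$$

The function $\Phi$ is real analytic on the convex open set

$$
D=\Big\{\lambda>\|S_F\|+\sum_{i\in Z}|a_i|\|z_i\|^2\Big\}.
$$

If it vanished identically, all polynomials $a_Z\mapsto\langle T^lz_n,z_k\rangle$ would vanish. If only (b) holds, this is false for $l=1$. If (a) holds, consider the coefficient of $\prod_{i\in Z}a_i$ for $l=q-1$. It is a sum, over all orderings of $Z$, of products of successive inner products. Since the path has no chords, only the ordering along the path contributes. The coefficient is therefore $\prod_{\nu<q}\langle z_{i_\nu},z_{i_{\nu+1}}\rangle\ne0$.

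Hence $\Phi$ does not vanish identically on any nonempty open subset of $D$. We choose $(\lambda,a_Z)\in D$ with

$$
\tfrac14\|z_n\|^2<\lambda<\tfrac12\|z_n\|^2,\qquad0<a_i<\tfrac12\quad(i\in Z),\qquad\Phi(\lambda,a_Z)\ne0 .
$$

Let $u=(\lambda-T)^{-1}z_n$ and $a_n=1/\langle u,z_n\rangle$. Since $T\ge0$ and $\|T\|<\lambda$, we have $0<a_n\le\lambda/\|z_n\|^2<\frac12$. The operator $S=T+a_nz_n\otimes z_n$ satisfies $Su=Tu+z_n=\lambda u$.

The Cauchy–Schwarz inequality for the positive form $\lambda-T$ gives, for all $y\in Y$,

$$
\langle y,z_n\rangle^2=\langle y,(\lambda-T)u\rangle^2\le\langle y,(\lambda-T)y\rangle\,\langle u,z_n\rangle .
$$

Thus $0\le S\le\lambda\,\mathrm{Id}$, and $\lambda=\|S\|$. Finally, $\|S_F\|\le\|z_n\|^2/16\le\lambda/4$, and $v=u/\|u\|$ satisfies $\langle v,z_k\rangle=\Phi(\lambda,a_Z)/\|u\|\ne0$. $\square$

## Appendix B

*Proof of Theorem 9.* **The decomposition.** Put $k_j=2j$ and $M_j=j^2+1$. Choose strictly increasing odd indices $n_j$ with

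$$
\sigma_{n_j}\le\frac{\sigma_{k_{j+1}}}{5M_{j+1}}. \tag{8}
$$

For each pair $(k,n)=(k_j,n_j)$, let $r=\sigma_n/\sigma_k\le\frac1{25}$ and $\theta=\arcsin(tr)$. Define

$$
\begin{aligned}
\varphi_k&=\cos\theta\,u_k+\sin\theta\,u_n,&\qquad\psi_k&=\cos\theta\,v_k+t\,v_n,\\
\varphi_n&=-\sin\theta\,u_k+\cos\theta\,u_n,&\qquad\psi_n&=-r\sin\theta\,v_k+\cos\theta\,v_n .
\end{aligned}
$$

For all other indices keep $\varphi_i=u_i$ and $\psi_i=v_i$. Then $\varphi$ is orthonormal and complete, and $A^*\psi_i=\sigma_i\varphi_i$ for all $i$. Both $U$ and $V$ differ from the identity by at most $t+t^2<1$ in norm, so Assumption 1 holds. We also have

$$
\langle\psi_k,\psi_n\rangle=t(1-r^2)\cos\theta\ne0,\qquad\|z_k\|^2\le\frac2{\sigma_k^2},\qquad\|z_n\|^2\ge\frac3{4\sigma_n^2}.
$$

The components of $\mathcal G$ are thus the pairs and the remaining singletons. Consider the intervals

$$
I_j=\Big[\,4M_j^2\|z_{k_j}\|^2,\ \tfrac12\|z_{n_j}\|^2\,\Big].
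$$

By (8), the left endpoint of $I_{j+1}$ is at most the right endpoint of $I_j$. The right endpoints tend to infinity. Hence every large $\lambda$ lies in some $I_j$, and $j\to\infty$ as $\lambda\to\infty$.

**The data.** Choose $w\in X$ with no vanishing coefficient and with

$$
w_{k_j}=\frac{M_j}{M_j-1}\,\frac{\langle z_{k_j},z_{n_j}\rangle}{\|z_{n_j}\|^2}\,w_{n_j}.
$$

This is possible since the factors in front of $w_{n_j}$ are nonzero and bounded. Let $P$ be the law of $w$ after multiplying its part in each component by an independent uniform sign. These sign changes act isometrically on $X$ and $Y$, and they commute with $A$ and every $R[b]$. Therefore $L_{P,\delta}(b)=\ell_\delta(b,w)$.

**A multiplier.** Let $a=a^\delta$ be a minimizer and $R=R[a]$. Since all components are finite, $R^*R$ has an orthonormal eigenbasis, with eigenvalues $\mu_i$. Let $p_i$ be the coordinates of $R^*(RAw-w)$ in this basis. Then

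$$
f(\tau):=\sup_{\|\varepsilon\|^2\le\tau}\|R(Aw+\varepsilon)-w\|^2=\|RAw-w\|^2+\sup_{\tau_i\ge0,\ \sum_i\tau_i\le\tau}\ \sum_i\big(2|p_i|\sqrt{\tau_i}+\mu_i\tau_i\big).
$$

So $f$ is concave and nondecreasing. Let $\lambda\ge0$ be a supergradient of $f$ at $\delta^2$, and define

$$
\Psi(b)=\sup_{\varepsilon\in Y}\Big(\|R[b](Aw+\varepsilon)-w\|^2-\lambda\|\varepsilon\|^2\Big).
$$

For every filter $b$ we obtain

$$
\Psi(a)\le\ell_\delta(a,w)-\lambda\delta^2\le\ell_\delta(b,w)-\lambda\delta^2\le\Psi(b).
$$

Thus $a$ minimizes $\Psi$. Finiteness of $\Psi(a)$ forces $\lambda\ge\|R\|^2\ge a_i^2\|z_i\|^2$ for all $i$. Since $a_i^\delta\to1$ by Lemma 1 and $\|z_i\|\to\infty$, it follows that $\lambda\to\infty$ as $\delta\to0$. For small $\delta$ we therefore have $\lambda\in I_j$ for some $j=j(\delta)$, and $j(\delta)\to\infty$.

**The active pair.** Write $(k,n,M)=(k_j,n_j,M_j)$. By orthogonality, $\Psi$ is the sum of two nonnegative terms. The first, $\Psi_j(b_k,b_n)$, is the supremum over $\varepsilon\in Y_{\{k,n\}}$ for the error in $X_{\{k,n\}}$. The second does not depend on $b_k,b_n$. Hence $(a_k,a_n)$ minimizes $\Psi_j$.

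The perturbation $\varepsilon^0=-w_nz_n/\|z_n\|^2$ produces the observed coefficients $y_n=0$ and $y_k=w_k/M$. Consequently,

$$
\Psi_j(b_k,b_n)\ge w_n^2-\lambda\|\varepsilon^0\|^2+\frac{w_k^2}{M^2}\,(b_k-M)^2. \tag{9}
$$

Now take $b_k=M$ and $b_n=\lambda/\|z_n\|^2$, and let $R_j$ be the corresponding operator on $Y_{\{k,n\}}$. Since $\lambda\in I_j$,

$$
\|R_j\|^2\le M^2\|z_k\|^2+\frac{\lambda^2}{\|z_n\|^2}\le\frac\lambda4+\frac\lambda2 .
$$

The function maximized in $\Psi_j$ is therefore concave in $\varepsilon$. The error at $\varepsilon^0$ is $e=-w_n\varphi_n$, and $R_j^*e=\lambda\varepsilon^0$. So $\varepsilon^0$ is a stationary point and hence a maximizer, and $\Psi_j=w_n^2-\lambda\|\varepsilon^0\|^2$ for this choice. By (9), every minimizer of $\Psi_j$ has first entry $M$. We conclude that $a^\delta_{k_j}=M_j$ for $j=j(\delta)$.

**Conclusion.** Let $x^\dagger=\sum_j j^{-1}\varphi_{k_j}$. Then, as $\delta\to0$,

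$$
\|R[a^\delta]Ax^\dagger-x^\dagger\|\ge\frac{M_{j(\delta)}-1}{j(\delta)}=j(\delta)\to\infty .
$$

In particular, the error is at least $1$ for all $\delta$ below some $\delta_0>0$. For $\delta\ge\delta_0$, the bound (3) provides one fixed $j$ with $|a^\delta_{k_j}|\le\frac12$, so the error is at least $1/(2j)$. The infimum over all budgets is therefore positive. $\square$
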